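# Optimal Convex Models for Non-negative Functions Are Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marteau-Ferey, Bach and Rudi model non-negative functions by positive semi-definite quadratic forms in a feature map. This PSD model is convex and universal, and has a representer theorem. Many other models, such as mixtures of exponentials, share these three properties. We ask whether anything singles out the PSD model, and show that its learning rate does. When the kernel eigenvalues decay as $j^{-a}$, with $a\neq2$, its worst-case minimax risk under a nuclear norm constraint has order $n^{-b/(b+1)}$, where $b=\min(a,1+a/2)$. No universal convex model defined from the kernel alone does better. For $a>2$, such a model matches this rate if and only if it is contained in a nuclear norm ball of the PSD model with intercept. We also find the exponent for the convex hull of every generalized linear model. The link matters only through its degree, if it is a polynomial, and otherwise through whether it is an entire function.

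## 1 Introduction

The rate at which a linear model can be learned is governed by the spectrum of its kernel [6]. Composing a linear model with a non-negative link function keeps this rate, but gives up convexity. Marteau-Ferey, Bach and Rudi [14] recover convexity with the model
$$f_A(x)=\phi(x)^\top A\,\phi(x),\qquad A\succeq0,$$
which also appears in [3]. They regularize it with the nuclear and Frobenius norms, and bound its Rademacher complexity by $O(n^{-1/2})$.

A nuclear norm ball of this model is the closed convex hull of the squares of bounded linear models. One could equally take the convex hull of their exponentials, or of their positive parts. The resulting models are also convex and universal, and obey the same Rademacher bound. Why, then, should one use squares, and with which norm? The answer appears at rates faster than $n^{-1/2}$.

Our contributions are the following.

- We determine the worst-case rates of the PSD model under eigenvalue decay $j^{-a}$. With the nuclear norm, it has the exponent of linear models exactly when $a\le2$. With the Frobenius norm alone, it is always slower (Thm. 1).
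- We compare it with all convex models of non-negative functions that depend on the data only through the kernel. No universal one has a better exponent. Once a suitable constant is added to the kernel, this holds for each kernel and each input distribution separately (Thm. 2).
- We prove uniqueness. For $a>2$, the optimal rate forces both the quadratic form and the nuclear norm (Thm. 3).
- We classify the convex hulls of generalized linear models. For the exponential link the worst-case rate saturates at $n^{-2/3}$, and for every link that is not entire it saturates at $n^{-1/2}$ (Thm. 4).

## 2 Background

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space with unit sphere $\mathbb S$. A *design* consists of a probability $\nu$ on a space $\mathcal X$ and a measurable feature map $\phi:\mathcal X\to\mathbb S$. The kernel $k(x,x')=\phi(x)^\top\phi(x')$ thus has unit diagonal, like the Gaussian and Abel kernels. The design has *capacity* $a>1$ if the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\int\phi\phi^\top d\nu$ satisfy $\mu_j=O(j^{-a})$.

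We observe $n$ independent copies of $(x,y)$, where $x\sim\nu$, $\mathbb E[y|x]=f(x)$ and $|y-f(x)|\le1$. The minimax risk of a class $\mathcal F$ is
$$\mathcal M_n(\mathcal F)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2_{L^2(\nu)},$$
where the supremum is over all such laws with $f\in\mathcal F$. The estimator may know the design. We write
$$r_n(b)=n^{-b/(b+1)},$$
so that a larger exponent $b$ means a faster rate.

In [14], models are judged by four properties of linear models: convexity (**P1**), universality (**P2**), a representer theorem (**P3**), and closed-form derivatives and integrals (**P4**). We study a fifth.

**P5. Linear models learn at the rate given by the spectrum.** On every design of capacity $a$, the class $\{w^\top\phi:\|w\|\le R\}$ has minimax risk $O(r_n(a))$, and this exponent is optimal [6].

The generalized linear model (GLM) $\{\psi(w^\top\phi):\|w\|\le R\}$, with a Lipschitz link $\psi$, inherits this upper bound, because a Lipschitz map changes entropy numbers only by a constant factor. Any loss found below is therefore a cost of convexity.

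### 2.1 Existing results on non-linear convex models

**PSD models.** Rates are known for Gaussian PSD models when the target is a sum of squares of Sobolev functions on $\mathbb R^d$ [16, 5]. Defilippis et al. [8] derive scaling laws for nuclear-penalized quadratic models with isotropic Gaussian inputs, where the power law concerns the target and not the features. For a general kernel we know of no bound that improves on the $n^{-1/2}$ of [14].

**Convex hulls of ridge functions.** These are the convex neural networks of Bach [2]. Klusowski and Barron [10] prove minimax lower bounds for them in terms of the input dimension. Siegel and Xu [19] find their sharp entropy in fixed dimension for powers of the positive part. Vardi, Shamir and Srebro [21] separate analytic from non-smooth links for a different question, the dependence of sample complexity on width.

**Characterization theorems.** Argyriou, Micchelli and Pontil [1] characterize the regularizers that admit a representer theorem. Traonmilin, Gribonval and Vaiter [20] prove optimality properties of the nuclear norm for low-rank recovery. Both fix the parametrization in advance. Here it is part of the conclusion.

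## 3 Convex Kernel Models for Non-negative Functions

We describe a model by one sublevel set of its regularizer.

**Definition 1.** A *kernel model* is a non-empty set $\mathcal K$ of functions $\mathbb S\to[0,\infty)$ such that:

1. $\mathcal K$ is uniformly bounded, uniformly Lipschitz, and closed under pointwise limits;
2. $\mathcal K$ is convex;
3. $F\circ U\in\mathcal K$ for every $F\in\mathcal K$ and every orthogonal operator $U$.

On a design it gives the class $\mathcal K_\phi=\{F\circ\phi:F\in\mathcal K\}$.

The first condition is a regularity assumption. The second comes from **P1**: applied to linear losses, **P1** makes $f(x)$ affine in the parameter, so a convex regularizer gives a convex set of functions.

The third is a weak form of **P3**. Suppose that the attainable vectors $(f(x_1),\dots,f(x_n))$ depend only on the Gram matrix of the points. Using the model with the linear kernel on $\mathbb S$, and taking the closure, then gives an invariant set that determines the model on all finite samples. The definition excludes constructions that inspect the kernel away from the data, such as requiring a linear model to be non-negative on all of $\mathcal X$.

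**Example 1 (PSD model).** For the nuclear norm ($\circ=\star$) or the Frobenius norm ($\circ=F$), let
$$\mathcal P^\circ_L=\{v\mapsto v^\top Av\ :\ A\succeq0,\ \|A\|_\circ\le L\}.$$
Then $(\mathcal P^\circ_L)_\phi$ is the class $\mathcal F^\circ_{\phi,L}$ of [14].

**Example 2 (PSD model with intercept).** With operators acting on $\mathbb R\oplus\mathcal H$, let
$$\mathcal P^+_L=\{v\mapsto(1,v)^\top A\,(1,v)\ :\ A=\tau I+A_0\succeq0,\ |\tau|+\|A_0\|_\star\le L\}.$$
This is the PSD model of the kernel $1+k$, where the constant function given by the identity has finite cost.

**Example 3 (convexified GLM).** Let $\psi\ge0$ be Lipschitz on $[-R,R]$. We denote by $\mathcal C_{\psi,R}$ the pointwise closure of the convex hull of the functions $v\mapsto\psi(w^\top v)$, $\|w\|\le R$. It is the smallest kernel model containing this GLM. For $\psi(z)=z^2$ it equals $\mathcal P^\star_{R^2}$.

We call $F$ a *polynomial of degree less than $q$* if it agrees with such a polynomial on the unit sphere of every finite-dimensional subspace. For $q=2$ we call it *affine*. The next proposition is our only use of universality (proof in Appendix B.1).

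**Proposition 1 (P2 excludes affine models).** *Let $\mathcal X$ have at least three points. The functions $F\circ\phi$, with $F$ bounded, affine and non-negative on $\mathbb S$, cannot approximate all non-negative values on three given points.*

## 4 Statistical Properties of the PSD Model

For $a>1$ and an integer $q\ge1$, set
$$b_q=2+\frac{a-2}{q},\qquad b_\star=\min(b_1,b_2)=\min\Big(a,\,1+\frac a2\Big),\qquad b_F=\frac{a+1}{2}.$$

**Theorem 1 (Rates of the PSD model).** *Let $a>1$ and $L>0$.*

*(a) On every design of capacity $a$, least squares over $\mathcal P^F_L$ has risk $O(r_n(b_F))$. If $a\ne2$, least squares over $\mathcal P^\star_L$ or $\mathcal P^+_L$ has risk $O(r_n(b_\star))$. The bounds are uniform over targets in the class.*

*(b) There is a design of capacity $a$, with a universal kernel, on which the minimax risk is at least $c\,r_n(b_F)$ for $\mathcal P^F_L$, and at least $c\,r_n(b_\star)$ for $\mathcal P^\star_L$ and $\mathcal P^+_L$, for some $c>0$.*

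The proof is in Appendix B.2. For $a=2$, part (a) gives every exponent below $b_\star=2$; we do not determine the lower-order factors. An elastic-net ball of [14] with a positive nuclear weight lies between two nuclear norm balls, so it also has exponent $b_\star$.

The PSD model thus misses **P5** when $a>2$. The next theorem shows that no other universal kernel model repairs this.

We say that a design has *offset* $\kappa\in(0,1)$ if $w_0^\top\phi\equiv1$ for some $w_0$ with $\|w_0\|\le1/\kappa$. Any design acquires offset $\kappa$ when $k$ is replaced by $\kappa^2+(1-\kappa^2)k$. This adds an intercept to the linear model and preserves the capacity.

**Theorem 2 (No universal model is faster).** *Let $\mathcal K$ be a kernel model containing a non-affine function.*

*(a) There is $\kappa\in(0,1)$, depending only on $\mathcal K$, such that on every design with offset $\kappa$, and for all $0<b'<b$ and $L>0$,*
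$$\mathcal M_n(\mathcal K_\phi)=O(r_n(b))\quad\Longrightarrow\quad\mathcal M_n\big((\mathcal P^\star_L)_\phi\big)=O(r_n(b')).$$

*(b) For every $a>1$, some design of capacity $a$ has $\mathcal M_n(\mathcal K_\phi)\ge c\,r_n(b_\star)$ with $c>0$. If $\mathcal K$ contains a function that is not a polynomial of degree less than $q$, the same holds with $b_q$ in place of $b_\star$.*

The proof is in Appendix B.3. Part (a) makes no assumption on the spectrum. Since $b_q\to2$, part (b) shows that only models made of polynomials can have a worst-case exponent above $2$.

We now state the main result (proof in Appendix B.4).

**Theorem 3 (The optimal rate characterizes the PSD model).** *Let $a>2$ and let $\mathcal K$ be a kernel model. The following are equivalent.*

*(i) On every design of capacity $a$, $\mathcal M_n(\mathcal K_\phi)=O(r_n(b_\star))=O\big(n^{-(a+2)/(a+4)}\big)$.*

*(ii) $\mathcal K\subseteq\mathcal P^+_L$ for some $L<\infty$.*

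Definition 1 mentions no polynomial, operator or norm, and imposes no computational requirement. The quadratic form, the semi-definite constraint and the nuclear norm all follow from non-negativity and the rate.

## 5 Extension: Convex Hulls of Generalized Linear Models

Fix $a>1$. For a link $\psi$, let $b(\psi)$ be the supremum of the $b$ such that $\mathcal M_n((\mathcal C_{\psi,R})_\phi)=O(r_n(b))$ for every $R>0$ and every design of capacity $a$.

**Theorem 4 (Classification of links).** *Let $\psi:\mathbb R\to[0,\infty)$ be locally Lipschitz and non-constant. Then*
$$b(\psi)=\begin{cases}\min(a,b_q)&\text{if $\psi$ is a polynomial of degree $q$,}\\ \min(a,2)&\text{if $\psi$ is entire and not a polynomial,}\\ 1&\text{if $\psi$ is not the restriction of an entire function.}\end{cases}$$
*Least squares has risk $O(r_n(b(\psi)))$, except possibly when $a=2$ and $\psi$ is entire.*

The proof is in Appendix B.5. The table lists the worst-case rates, up to arbitrarily small changes in the exponent.

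| Model | $1<a\le2$ | $a>2$ |
|---|---|---|
| Linear model, non-convex GLM | $n^{-a/(a+1)}$ | $n^{-a/(a+1)}$ |
| PSD, nuclear norm | $n^{-a/(a+1)}$ | $n^{-(a+2)/(a+4)}$ |
| PSD, Frobenius norm | $n^{-(a+1)/(a+3)}$ | $n^{-(a+1)/(a+3)}$ |
| Convex hull, link $e^z$ | $n^{-a/(a+1)}$ | $n^{-2/3}$ |
| Convex hull, link $\max(0,z)$ or $\log(1+e^z)$ | $n^{-1/2}$ | $n^{-1/2}$ |

**Remark 1 (Scope).** Thm. 3 is false for $a<2$, since every entire link is then optimal. It also needs the quantifier over designs. If the linear models form a multiplication algebra, as for Sobolev kernels, the power series argument of [14] places $(\mathcal C_{\psi,R})_\phi$ in a ball of linear models for every entire $\psi$, and convexity costs nothing.

## References

[1] A. Argyriou, C. Micchelli, M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR* 10, 2009.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

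[3] J. A. Bagnell, A. Farahmand. Learning positive functions in a Hilbert space. NIPS Workshop on Optimization, 2015.

[4] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.

[5] A. Basteri, C. Ciliberto, A. Rudi. Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767.

[6] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[7] B. Carl, I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge, 1990.

[8] L. Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.

[9] R. DeVore, G. Lorentz. *Constructive Approximation.* Springer, 1993.

[10] J. Klusowski, A. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

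[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[12] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[13] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* 1, 1930.

[14] U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. NeurIPS 2020, arXiv:2007.03926.

[15] I. Pólik, T. Terlaky. A survey of the S-lemma. *SIAM Review* 49, 2007.

[16] A. Rudi, C. Ciliberto. PSD representations for effective probability models. arXiv:2106.16116.

[17] B. Sendov. On the theorem and constants of H. Whitney. *Constr. Approx.* 3, 1987.

[18] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40, 2011.

[19] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

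[20] Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[21] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

[22] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

## A Notation and basic definitions

Constants in $\lesssim$ may depend on the model, the design and fixed exponents. They never depend on $n$, $m$, $\ell$ or $D$. The empirical measure of the inputs is $\nu_n$.

By the Arzelà–Ascoli theorem, a kernel model is compact and metrizable for pointwise convergence. Hence $\mathcal K_\phi$ is pointwise closed, least squares solutions exist, and suprema may be taken over countable subsets. The expectation of a random element of $\mathcal K$ belongs to $\mathcal K$, by the law of large numbers on a countable dense subset of $\mathbb S$.

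Capacity $a$ is equivalent to
$$\sum_{j>D}\mu_j=\min_{\operatorname{rank}\Pi=D}\int\|\phi-\Pi\phi\|^2d\nu\lesssim(D+1)^{1-a},\tag{1}$$
where $\Pi$ ranges over orthogonal projections.

For a subset $\mathcal F$ of a Hilbert space and $m\ge0$, let $\varepsilon_m(\mathcal F)$ be the infimum of the radii for which $2^m$ balls cover $\mathcal F$. Let $\mathsf w(\mathcal F)$ be its Gaussian width. We use the following standard facts [7, 11].

- **(E1)** $\varepsilon_{m+m'}(\mathcal F+\mathcal F')\le\varepsilon_m(\mathcal F)+\varepsilon_{m'}(\mathcal F')$. If $T$ is linear and $\mathbb B$ is the unit ball, then $\varepsilon_{m+m'}(T\mathcal F)\le\varepsilon_m(\mathcal F)\,\varepsilon_{m'}(T\mathbb B)$. A $K$-Lipschitz map multiplies $\varepsilon_m$ by at most $2K$.
- **(E2)** If $\mathcal F$ lies in a subspace of dimension $N$, then $\varepsilon_{m+3jN}(\mathcal F)\le2^{-j}\varepsilon_m(\mathcal F)$.
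- **(E3)** (Sudakov) $\varepsilon_m(\mathcal F)\lesssim\mathsf w(\mathcal F)/\sqrt{m+1}$. The width is unchanged by taking the closed convex hull. A $K$-Lipschitz map multiplies it by at most $K$ (Sudakov–Fernique). Also $\mathsf w(T\mathbb B)\le\|T\|_F$.

The next two lemmas are versions of the classical relation between entropy and risk [4, 22]. They are proved in Appendix C.

**Lemma 1.** *Let $\mathcal F$ be uniformly bounded.*

*(a) If $b>0$ and $\varepsilon_m(\mathcal F)\lesssim(m+1)^{-b/2}$ in $L^2(\nu)$, then $\mathcal M_n(\mathcal F)\lesssim r_n(b)$.*

*(b) If $\mathcal F=\mathcal K_\phi$, $b>1$ and $\mathbb E\,\varepsilon_m(\mathcal F)\lesssim(m+1)^{-b/2}$ in $L^2(\nu_n)$, then least squares over $\mathcal F$ has risk $\lesssim r_n(b)$.*

**Lemma 2.** *Let $\mathcal F$ be convex, with values in $[0,B]$.*

*(a) The converse of Lemma 1(a) holds.*

*(b) Consider $N\ge32$ points, each of mass $p/N$. Suppose that $f_0+\alpha S\in\mathcal F$ for at least half of the sign vectors $S$ on these points, extended by zero elsewhere. Then $\mathcal M_n(\mathcal F)\ge c\min(p\alpha^2,N/n)$, where $c>0$ depends only on $B$.*

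## B Proofs and additional discussions

### B.1 Proof of Proposition 1

Let $v_1,v_2,v_3$ be the features of the three points. If $v_1=v_2$, the claim is clear. Otherwise write $F(v)=c+w^\top v$. Non-negativity gives $\|w\|\le c$, so
$$F(v_1)+F(v_2)\ge c\,(2-\|v_1+v_2\|)\ge\tfrac12(2-\|v_1+v_2\|)\,F(v_3).$$
Since $\|v_1+v_2\|<2$, the values $(0,0,1)$ cannot be approached. ∎

### B.2 Proof of Thm. 1

We treat general links, as they are needed later.

#### B.2.1 Upper bounds

**Proposition 2.** *On a design of capacity $a$, the bound $\mathbb E\,\varepsilon_m(\mathcal K_\phi)\lesssim(m+1)^{-b/2}$ holds in $L^2(\nu_n)$ in the following cases:*

1. *$\mathcal K=\mathcal C_{\psi,R}$, $\psi$ entire, $a<2$, and $b=a$;*
2. *$\mathcal K=\mathcal C_{\psi,R}$, $\psi$ entire, $a>2$, and $b=2$;*
3. *$\mathcal K=\mathcal C_{\psi,R}$, $\psi$ a polynomial of degree $q\ge1$, $a>2$, and $b=b_q$;*
4. *$\mathcal K=\mathcal P^F_L$ and $b=b_F$.*

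**Proof.** Let $\Pi_\ell$ project on the top $2^\ell-1$ eigenvectors of $\int\phi\phi^\top d\nu_n$, whose eigenvalues we call $\hat\mu_j$. Put $\phi_\ell=\Pi_\ell\phi$ and $t_\ell=\int\|\phi-\phi_\ell\|^2d\nu_n$. Then $\phi_0=0$, and $\phi_\ell=\phi$ on the sample for large $\ell$. Comparing $\Pi_\ell$ with the optimal projection in (1) gives
$$\mathbb E\,t_\ell\lesssim2^{\ell(1-a)},\qquad\mathbb E\,\hat\mu_{2^{\ell+1}}\le2^{-\ell}\,\mathbb E\,t_\ell\lesssim2^{-\ell a}.\tag{2}$$

**Step 1. One dyadic block.** Let $\psi(z)=\sum_jc_jz^j$. Let $\mathcal D_\ell$ be the closed convex hull of the functions $\psi(w^\top\phi_{\ell+1})-\psi(w^\top\phi_\ell)$ with $\|w\|\le R$. We may restrict $w$ to the range of $\Pi_{\ell+1}$.

We use the tensor lift of [18]:
$$\Gamma(v)=(2^{-j}v^{\otimes j})_{j\ge1},\qquad\Theta(w)=(2^jc_jw^{\otimes j})_{j\ge1},\qquad\psi(w^\top v)=c_0+\langle\Theta(w),\Gamma(v)\rangle.$$
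The map $v\mapsto v^{\otimes j}$ is $jr^{j-1}$-Lipschitz on the ball of radius $r$. So $\Gamma$ is Lipschitz on the unit ball, and, because $\psi$ is entire, $\Theta$ is Lipschitz on the ball of radius $R$.

We have $\mathcal D_\ell=T_\ell\mathcal W_\ell$, where $\mathcal W_\ell$ is the closed convex hull of the vectors $\Theta(w)$ and
$$(T_\ell\theta)(x)=\langle\theta,\ \Gamma(\phi_{\ell+1}(x))-\Gamma(\phi_\ell(x))\rangle.$$
Here $\|T_\ell\|_F^2\lesssim t_\ell$. Since $w$ ranges over a ball of dimension less than $2^{\ell+1}$, (E3) gives $\mathsf w(\mathcal W_\ell)\lesssim2^{\ell/2}$. We apply Sudakov's inequality to both $\mathcal W_\ell$ and $T_\ell\mathbb B$, and multiply the two bounds by (E1). With (2), this yields
$$\mathbb E\,\varepsilon_m(\mathcal D_\ell)\lesssim2^{-\lambda\ell}(m+1)^{-s},\qquad\lambda=\tfrac a2-1,\quad s=1.\tag{3}$$

In case 4, let $\mathcal D_\ell$ instead consist of the functions $\langle A,\phi_{\ell+1}\phi_{\ell+1}^\top-\phi_\ell\phi_\ell^\top\rangle$ with $\|A\|_F\le L$. This is the image of a ball under an operator of squared Frobenius norm at most $4t_\ell$. So (3) holds with $\lambda=(a-1)/2$ and $s=1/2$. We set $q=2$ in this case.

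In cases 3 and 4, $\mathcal D_\ell$ consists of polynomials of degree at most $q$ in $2^{\ell+1}-1$ variables. Its span has dimension at most $2^{q(\ell+1)}$. Spending half of the index $m$ on (E2) improves (3), for any fixed $\gamma>0$, to
$$\mathbb E\,\varepsilon_m(\mathcal D_\ell)\lesssim2^{-\lambda\ell}(m+1)^{-s}\min\Big(1,\frac{2^{q\ell}}{m+1}\Big)^{\gamma}.\tag{4}$$

**Step 2. Cases 2–4.** Here $\lambda>0$, and $\mathcal K_\phi$ lies in a translate of $\sum_\ell\mathcal D_\ell$. Fix $m\ge1$. Let $\ell_0=0$ in case 2 and $\ell_0=q^{-1}\log_2m$ otherwise. Put
$$\eta=\tfrac12\min(\lambda,1),\qquad m_\ell=\lfloor m2^{-\eta|\ell-\ell_0|}\rfloor,$$
so that $\sum_\ell m_\ell\lesssim m$. Use (3) for $\ell\ge\ell_0$. For $\ell<\ell_0$ we have $2^{q\ell}/(m_\ell+1)\le2^{-(\ell_0-\ell)/2}$, and we use (4) with $\gamma=2\lambda+3$. This gives
$$\mathbb E\,\varepsilon_{m_\ell}(\mathcal D_\ell)\lesssim2^{-\lambda\ell_0}m^{-s}\cdot\begin{cases}2^{-\lambda(\ell-\ell_0)/2},&\ell\ge\ell_0,\\2^{-(\ell_0-\ell)},&\ell<\ell_0.\end{cases}$$
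By (E1), $\mathbb E\,\varepsilon_{Cm}(\mathcal K_\phi)\lesssim2^{-\lambda\ell_0}m^{-s}$ for a constant $C$. The right side equals $m^{-b/2}$ in each case.

**Step 3. Case 1.** Now $\lambda<0$. Take $m=2^J$. Up to a translation, $\mathcal K_\phi$ lies within distance $C\hat\mu_{2^J}^{1/2}$ of $\sum_{\ell<J}\mathcal D_\ell$, because $\psi$ is Lipschitz on $[-R,R]$. By (2), this distance has mean $\lesssim m^{-a/2}$.

Put $m_\ell=\lfloor m2^{\lambda(J-\ell)/2}\rfloor$ for $\ell<J$. Then $\sum m_\ell\lesssim m$, and (3) gives $\mathbb E\,\varepsilon_{m_\ell}(\mathcal D_\ell)\lesssim m^{-a/2}2^{\lambda(J-\ell)/2}$. Summing gives $\mathbb E\,\varepsilon_{Cm}(\mathcal K_\phi)\lesssim m^{-a/2}$.

In all cases, monotonicity and boundedness of $\varepsilon_m$ extend the estimate to every $m\ge0$. ∎

#### B.2.2 A hard design

Fix $a>1$ and $\kappa\in(0,1)$. Let $\mathcal X$ be the disjoint union of the blocks $\mathcal X_{q,D}=\{1,\dots,D\}^q$, for $q\ge1$ and $D\in\{1,2,4,\dots\}$. A point of a block is a record with $q$ categorical attributes. The measure $\nu$ is uniform on each block and gives it mass
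$$p_{q,D}=c_a\,q^{-3a}D^{1-a},$$
where $c_a$ normalizes the total mass.

Give each block its own vectors $e_{l,i}$, for $l\le q$ and $i\le D$. Take further vectors $e_*,e_0,e_1,\dots$, with the whole family orthonormal. Enumerate $\mathcal X$, and set $\omega(x)=\sqrt{1-4^{-j}}\,e_0+2^{-j}e_j$ for the $j$-th point, $j\ge1$. With $\zeta=\sqrt{(1-\kappa^2)/2}$, define
$$\phi(x)=\kappa e_*+\frac{\zeta}{\sqrt q}\sum_{l=1}^qe_{l,i_l}+\zeta\,\omega(x),\qquad x=(i_1,\dots,i_q)\in\mathcal X_{q,D}.\tag{5}$$
This design has offset $\kappa$. The term $\omega$ serves only to make the features linearly independent, so that the kernel is universal on the discrete space $\mathcal X$.

The design has capacity $a$. Indeed, project on $e_*,e_0,\dots,e_m$ and on the vectors of all blocks with $q^3D\le m$. The rank is at most $m+2+\sum_q2m/q^2\lesssim m$. The error in (1) is at most
$$4^{-m}+\sum_{q^3D>m}p_{q,D}\lesssim4^{-m}+\sum_qq^{-3a}(m/q^3)^{1-a}\lesssim m^{1-a}.$$

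For independent uniform signs $\sigma_1,\dots,\sigma_q$, put
$$\delta_q(z,h)=\mathbb E\Big[\sigma_1\cdots\sigma_q\,\psi\Big(z+h\sum_l\sigma_l\Big)\Big]=2^{-q}\Delta^q_{2h}\psi(z-qh),$$
where $\Delta_t^q$ is the $q$-th forward difference with step $t$.

**Lemma 3 (Cubes in a convexified GLM).** *Suppose that $z^2/\kappa^2+q^2h^2D/\zeta^2\le R^2$. On the design (5), there is $f_0$ such that $(\mathcal C_{\psi,R})_\phi$ contains $f_0+\alpha S$ for all sign vectors $S$ on $\mathcal X_{q,D}$, where*
$$\alpha=|\delta_q(z,h)|\,(3D)^{-(q-1)/2}.$$

**Proof.** Fix $s_1,\dots,s_q\in\{\pm1\}^D$. For $\sigma\in\{\pm1\}^q$, let
$$w_\sigma=\frac z\kappa e_*+\frac{h\sqrt q}{\zeta}\sum_{l,i}\sigma_ls_{l,i}\,e_{l,i}.$$
Then $\|w_\sigma\|\le R$. The function $w_\sigma^\top\phi$ equals $z+h\sum_l\sigma_ls_{l,i_l}$ on the block, and $z$ elsewhere. Average $\psi(w_\sigma^\top\phi)$ with the probability weights $2^{-q}(1+\sigma_1\cdots\sigma_q)$. The result is
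$$f_0+\delta_q(z,h)\;s_1\otimes\cdots\otimes s_q,$$
where $f_0$ equals $\mathbb E\,\psi(z+h\sum_l\sigma_l)$ on the block and $\psi(z)$ elsewhere. In particular, $f_0$ does not depend on the $s_l$.

It remains to show that the convex hull of the tensors $s_1\otimes\cdots\otimes s_q$ contains the cube of half-side $(3D)^{-(q-1)/2}$. This is Littlewood's mixed-norm argument [13].

Let $X$ be a multilinear form in $q-1$ independent uniform sign vectors. Induction with Minkowski's inequality gives $\mathbb EX^4\le3^{q-1}(\mathbb EX^2)^2$. Hölder's inequality then gives $\mathbb E|X|\ge3^{-(q-1)/2}(\mathbb EX^2)^{1/2}$. For a tensor $T$, draw $s_1,\dots,s_{q-1}$ at random and choose $s_q$ optimally. We obtain
$$\max_s\langle T,s_1\otimes\cdots\otimes s_q\rangle\ge3^{-\frac{q-1}2}\sum_{i=1}^D\|T_{\cdot,\dots,\cdot,i}\|_2\ge(3D)^{-\frac{q-1}2}\|T\|_1.$$
This is the required inequality between support functions. ∎

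**Lemma 4.** *If $\psi$ is smooth and $\psi^{(q)}(z)\ne0$ for some $|z|<\kappa R$, then $\mathcal M_n((\mathcal C_{\psi,R})_\phi)\gtrsim r_n(b_q)$ on the design (5).*

**Proof.** Lemma 3 applies with $h=c/\sqrt D$ for a small constant $c$. Since $\delta_q(z,h)/h^q\to\psi^{(q)}(z)$ as $h\to0$, for large $D$ we get
$$p_{q,D}\,\alpha^2\gtrsim D^{1-a}D^{-q}D^{1-q}=N^{-b_q},\qquad N=D^q.$$
Apply Lemma 2(b) with $N$ of order $n^{1/(b_q+1)}$. ∎

For quadratic functions we need a bound that records the size of the operator.

**Lemma 5.** *Let a kernel model $\mathcal K$, with values in $[0,B]$, contain $F(v)=w^\top v+v^\top Av$, where $A$ is bounded and self-adjoint. Let $D\ge8$ be a power of two, let $u_1,\dots,u_D,v_1,\dots,v_D$ be orthonormal, and put $\gamma=\sum_iu_i^\top Av_i$. On the design (5),*
$$\mathcal M_n(\mathcal K_\phi)\ge c\,\min\big(\gamma^2D^{-2-a},\ D^2/n\big),$$
*where $c>0$ depends only on $a$, $\kappa$ and $B$.*

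**Proof.** By invariance we may assume that $u_i=e_{1,i}$ and $v_i=e_{2,i}$ are the vectors of the block $\mathcal X_{2,D}$. Fix an orthogonal $D\times D$ matrix $M$, and let $O$ be a Haar orthogonal matrix. Let $U$ act as $O$ on the span of the $u_i$, as $OM$ on the span of the $v_i$, and as the identity on their orthogonal complement. Then $\mathbb E[F\circ U]\in\mathcal K$.

Off the block, $U\phi=\phi$. On the block, expand $F(U\phi(i,j))$. The terms linear in $O$ have mean zero, and $\mathbb E[O^\top XO]=D^{-1}\operatorname{Tr}(X)\,I$ for every matrix $X$. Hence
$$\mathbb E\,F(U\phi(i,j))=f_0(i,j)+\frac{\zeta^2\gamma}{D}M_{ij},$$
where $f_0$ does not depend on $M$.

By convexity, $M$ can be any matrix of operator norm at most one. A random sign matrix has expected operator norm $O(\sqrt D)$, so at least half of all sign matrices have norm at most $C\sqrt D$. Lemma 2(b) applies with $N=D^2$ and $\alpha=\zeta^2|\gamma|/(CD^{3/2})$. ∎

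#### B.2.3 Conclusion

For $\mathcal P^F_L$ and $\mathcal P^\star_L$, part (a) follows from Proposition 2, with $\psi(z)=z^2$, and Lemma 1(b). The feature map $\tilde\phi=(1,\phi)/\sqrt2$ also has capacity $a$, and
$$(\mathcal P^+_L)_\phi\subseteq[-2L,2L]+(\mathcal P^\star_{2L})_{\tilde\phi}-(\mathcal P^\star_{2L})_{\tilde\phi}.$$
So (E1) gives the same bound for $\mathcal P^+_L$.

For part (b), use the design (5). Lemma 4 with $\psi(z)=z^2$ and $q\in\{1,2\}$ handles $\mathcal P^\star_L\subseteq\mathcal P^+_L$. For $\mathcal P^F_L$, take
$$A=\frac{L}{2\sqrt D}\sum_i(u_i+v_i)(u_i+v_i)^\top$$
in Lemma 5. Then $\|A\|_F=L$ and $\gamma=L\sqrt D/2$, so $\mathcal M_n\gtrsim\min(D^{-1-a},D^2/n)$. Choose $D$ of order $n^{1/(a+3)}$. ∎

### B.3 Proof of Thm. 2

The main step is to find a GLM inside an arbitrary kernel model.

**Lemma 6.** *Let $F\in\mathcal K$, and let $V\subset\mathcal H$ be finite-dimensional. There is a continuous function $g$ on the closed unit ball of $V$, equal to $F$ on its boundary, such that $g\circ W\in\mathcal K$ for every linear map $W:\mathcal H\to V$ of norm at most one.*

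**Proof.** Choose subspaces $E_m\perp V$ of dimension $m$, and let $\xi_m$ be uniform on the unit sphere of $E_m$. Define
$$g_m(z)=\mathbb E\,F\big(z+\sqrt{1-\|z\|^2}\,\xi_m\big),\qquad z\in V,\ \|z\|\le1.$$
These functions are uniformly bounded, equicontinuous, and equal to $F$ on the boundary. Let $g$ be the uniform limit of a subsequence.

Fix $W$. Let $\mathcal H_m$ be increasing subspaces of dimension $m$ with dense union, let $W_m=W|_{\mathcal H_m}$, and let $J_m:\mathcal H_m\to E_m$ be an isometry. The map
$$v\mapsto W_mv+J_m(I-W_m^\top W_m)^{1/2}v$$
is an isometry on $\mathcal H_m$. Extend it to an orthogonal operator $U_m$ of $\mathcal H$.

Let $O$ be a Haar orthogonal map of $E_m$, extended by the identity. Then $F_m=\mathbb E[F\circ OU_m]$ belongs to $\mathcal K$ and equals $g_m\circ W$ on $\mathbb S\cap\mathcal H_m$. Along the subsequence, $F_m\to g\circ W$ on a dense subset of $\mathbb S$. The $F_m$ are uniformly Lipschitz and $g\circ W$ is continuous, so the convergence holds everywhere. ∎

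**Lemma 7 (Every model contains a GLM).** *Suppose that $\mathcal K$ contains a function that is not a polynomial of degree less than $q$. Then there are $\kappa\in(0,1)$, $R>0$ and a smooth $\psi\ge0$ on $[-R,R]$, with $\psi^{(q)}(0)\ne0$, such that $(\mathcal C_{\psi,R})_\phi\subseteq\mathcal K_\phi$ on every design with offset $\kappa$.*

**Proof.** For suitable $F$ and $V$, the function $g$ of Lemma 6 is not a polynomial of degree less than $q$ on the open unit ball. The directional derivatives $\partial_u^q$ span all derivatives of order $q$. So $\partial_u^qg\ne0$ as a distribution, for some unit vector $u\in V$.

Every test function is a linear combination of two non-negative ones. Hence $\int g\,\partial_u^q\chi\ne0$ for some smooth probability density $\chi$ supported in $\{\|z\|\le\rho\}$, with $0<\rho<1$. Choose $\kappa\in(\rho,1)$, put $R=1-\rho/\kappa$, and define
$$\psi(t)=\int g(z+tu)\,\chi(z)\,dz,\qquad|t|<1-\rho.$$
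Then $\psi$ is smooth and non-negative, and $\psi^{(q)}(0)=(-1)^q\int g\,\partial_u^q\chi\ne0$.

Let $w_0^\top\phi\equiv1$ with $\|w_0\|\le1/\kappa$, and let $\|w\|\le R$. For $\|z\|\le\rho$, the map $W_z=zw_0^\top+uw^\top$ has norm at most one. Thus $\int(g\circ W_z)\,\chi(z)\,dz\in\mathcal K$, and its composition with $\phi$ is $\psi(w^\top\phi)$. The inclusion follows because $\mathcal K_\phi$ is convex and closed. ∎

**Proof of Thm. 2(b).** Lemmas 7 and 4 give the bound with $b_q$. A non-affine function satisfies the hypothesis for both $q=1$ and $q=2$, which gives $b_\star$. ∎

**Proof of Thm. 2(a).** Take $\kappa$, $R$ and $\psi$ from Lemma 7 with $q=2$. We extract the square from dilates of $\psi$, in a quantitative version of the argument of [12].

Fix an integer $M\ge3$. By the Vandermonde determinant, there are $c_1,\dots,c_M$ such that $\sum_jc_j(j/M)^i$ equals $2/\psi''(0)$ for $i=2$ and vanishes for the other $i\in\{0,\dots,M-1\}$. Taylor's formula gives
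$$\Big|z^2-t^{-2}\sum_jc_j\,\psi(tjz/M)\Big|\lesssim t^{M-2},\qquad|z|\le1,\quad0<t\le R.$$
Each element of $(\mathcal P^\star_1)_\phi$ is a mixture of functions $(w^\top\phi)^2$ with $\|w\|\le1$. It therefore lies within uniform distance $Ct^{M-2}$ of the Minkowski sum $t^{-2}\sum_jc_j\mathcal K_\phi$.

By Lemma 2(a), $\varepsilon_m(\mathcal K_\phi)\lesssim m^{-b/2}$ in $L^2(\nu)$. So (E1) gives
$$\varepsilon_{Mm}\big((\mathcal P^\star_L)_\phi\big)\lesssim t^{-2}m^{-b/2}+t^{M-2}.$$
For $t=Rm^{-b/(2M)}$, the right side is $\lesssim m^{-b(1-2/M)/2}$. Choose $M$ with $b(1-2/M)\ge b'$ and apply Lemma 1(a). ∎

### B.4 Proof of Thm. 3

Thm. 1(a) shows that (ii) implies (i). Assume (i). Let $\mathcal K$ take values in $[0,B]$, and write $b=b_\star=1+a/2$.

**Step 1. The functions are quadratic.** Since $a>2$, we have $b_3<b$. By Lemmas 7 and 4, every $F\in\mathcal K$ is a polynomial of degree at most two.

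On the unit sphere of each finite-dimensional subspace, the odd part of $F$ is a linear form. Its even part is a quadratic form, after writing constants as multiples of $\|v\|^2$. The homogeneous extensions of these two parts are therefore a linear and a quadratic form on $\mathcal H$, and both are bounded. Hence
$$F(v)=w^\top v+v^\top Av,\qquad\|w\|\le B,\quad0\preceq A\preceq BI.$$

**Step 2. The operator is a scalar plus a trace-class operator.** Fix one design (5). On it, $\mathcal M_n(\mathcal K_\phi)\le Kr_n(b)$ for all $n$. Let $N=D^2$, so that $D^{-2-a}=N^{-b}$. Take $n=\lceil\eta N^{b+1}\rceil$ in Lemma 5. For all sufficiently large $D$, we get
$$c\min\Big(\gamma^2,\frac1{2\eta}\Big)\le K\eta^{-b/(b+1)}.$$
Fix $\eta$ so small that $c/(2\eta)$ exceeds the right side. Then $|\gamma|\le\gamma_0$ for every power of two $D\ge D_0$. The constants $\gamma_0$ and $D_0$ depend neither on $F$ nor on the orthonormal family.

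Applying this to the family $(u_i\pm v_i)/\sqrt2$ yields
$$\Big|\sum_{i=1}^D\big(u_i^\top Au_i-v_i^\top Av_i\big)\Big|\le2\gamma_0.\tag{6}$$

Choose an orthonormal sequence $(y_j)$ such that $y_j^\top Ay_j$ converges, to $\tau\in[0,B]$ say. Given orthonormal $u_1,\dots,u_m$, take a power of two $D\ge\max(m,D_0)$. Complete the family to $2D$ vectors by applying Gram–Schmidt to $y_{j+1},\dots,y_{j+2D-m}$. Since $y_j\to0$ weakly, the corrections tend to zero as $j\to\infty$. In the limit, (6) becomes
$$\Big|\sum_{i=1}^mu_i^\top(A-\tau I)u_i\Big|\le2\gamma_0.$$
Take the $u_i$ in the positive spectral subspace of $A-\tau I$, and then in the negative one. This shows that $\|A-\tau I\|_\star\le4\gamma_0$.

**Step 3. Non-negativity gives a PSD representation.** This is Finsler's lemma (see [15]). We include the proof, because the dimension is infinite and we need a bound on the multiplier. On $\mathbb R\oplus\mathcal H$, let
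$$Q=\begin{pmatrix}0&w^\top/2\\w/2&A\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\0&-I\end{pmatrix}.$$
Since $F\ge0$, we have $z^\top Qz\ge0$ whenever $z^\top Jz=0$.

Let $x^\top Jx=1$ and $y^\top Jy=-1$, and let $\theta$ be a real root of $1+2\theta\,x^\top Jy-\theta^2$. The form $J$ vanishes at both $x+\theta y$ and $\theta x-y$. Adding the values of $Q$ at these two vectors gives
$$(1+\theta^2)(x^\top Qx+y^\top Qy)\ge0.$$
Put $t=\inf\{y^\top Qy:y^\top Jy=-1\}$. The choices $x=(1,0)$ and $y=(0,v)$ show that $0\le t\le B$. By the last display and the definition of $t$, the form $Q+tJ$ is non-negative whatever the sign of $z^\top Jz$. Thus
$$0\preceq Q+tJ=(\tau-t)I+\begin{pmatrix}2t-\tau&w^\top/2\\w/2&A-\tau I\end{pmatrix}.$$
For $v\in\mathbb S$ we have $(1,v)^\top(Q+tJ)(1,v)=F(v)$. The last matrix has nuclear norm at most $3B+4\gamma_0$, and $|\tau-t|\le B$. Hence $\mathcal K\subseteq\mathcal P^+_L$ with $L=4B+4\gamma_0$. ∎

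### B.5 Proof of Thm. 4

**Entire links.** For $a\ne2$, the upper bounds follow from Proposition 2 and Lemma 1(b). A design of capacity $2$ has every smaller capacity, which gives $b(\psi)\ge2$ when $a=2$.

If $\psi^{(q)}\not\equiv0$, then by analyticity it is non-zero at some $|z|<\kappa R$, and Lemma 4 gives $b(\psi)\le b_q$. For a polynomial, we use $q=1$ and $q=\deg\psi$. For any other entire function, we use $q=1$ and $q\to\infty$.

**Other links.** By the contraction inequality, $(\mathcal C_{\psi,R})_\phi$ has Rademacher complexity $O(n^{-1/2})$. Symmetrization and a second contraction show that least squares has risk $O(n^{-1/2})$. So $b(\psi)\ge1$.

For the converse we use two classical results. Let $E_q$ be the uniform distance on $[-Z,Z]$ from a continuous $\psi$ to the polynomials of degree less than $q$.

- *Bernstein* [9, Ch. 7]: if $E_q^{1/q}\to0$, then $\psi$ agrees on $[-Z,Z]$ with an entire function.
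- *Whitney's inequality, with Sendov's constant* [17]: for all $q\ge1$,
$$E_q\le6\sup\{|\Delta_t^q\psi(x)|:\ x,\,x+qt\in[-Z,Z]\}.$$

If $\psi$ is not entire, then by the identity theorem it agrees with no entire function on some interval $[-Z,Z]$. The two results give $\eta>0$ such that, for infinitely many $q$, there are $z$ and $h$ with
$$|z|\le Z,\qquad q|h|\le Z,\qquad|\delta_q(z,h)|\ge\eta^q.$$

Given $\beta>0$, fix a power of two $D\ge2$ with $D^\beta>3/\eta^2$. Take $\kappa^2=\zeta^2=1/3$ in (5), and $R^2=6Z^2D$. Lemma 3 applies to each of these $q$. With $N=D^q$, it gives
$$p_{q,D}\,\alpha^2\ge c_a\,q^{-3a}D^{1-a}\Big(\frac{\eta^2}{3D}\Big)^q\ge N^{-1-\beta}$$
once $q$ is large.

The constant in Lemma 2(b) does not depend on $q$. Hence $\mathcal M_n\ge c\,r_n(1+\beta)$ along the sequence $n=\lceil N^{2+\beta}\rceil$. So $b(\psi)\le1+\beta$ for every $\beta>0$. ∎

## C Additional proofs

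**Proof of Lemma 1.** Let $f$ be the target, $P$ the law of $(x,y)$, and $P_n$ the empirical law. For $g\in\mathcal F$, put $u_g=(g-y)^2-(f-y)^2$. These functions are uniformly bounded and Lipschitz in $g$. They satisfy
$$Pu_g=\|g-f\|^2_{L^2(\nu)},\qquad Pu_g^2\lesssim Pu_g.$$

(a) Run least squares on a $\delta$-net $\mathcal N\subseteq\mathcal F$ with $\log|\mathcal N|\lesssim\delta^{-2/b}$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$,
$$|P_nu_g-Pu_g|\le\tfrac12Pu_g+C(\log|\mathcal N|+t)/n\qquad\text{for all }g\in\mathcal N.$$
The risk is therefore $\lesssim\delta^2+\delta^{-2/b}/n$. Take $\delta^2=r_n(b)$.

(b) Let $\Phi(r)=\mathbb E\sup|n^{-1}\sum_i\sigma_iu_g(x_i,y_i)|$ and $\hat r=\sup P_nu_g^2$. Here the $\sigma_i$ are independent uniform signs, and both suprema are over the $g$ with $Pu_g^2\le r$. Symmetrization and contraction give $\mathbb E\,\hat r\le r+C\Phi(r)$.

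Dudley's inequality, applied conditionally on the data, gives for every $m_0\ge1$
$$\Phi(r)\lesssim\frac1{\sqrt n}\sum_{m\ge0}\frac{\mathbb E\min(\sqrt{\hat r},\,\varepsilon_m(\mathcal F))}{\sqrt{m+1}}\lesssim\sqrt{\frac{m_0\,(r+\Phi(r))}{n}}+\frac{m_0^{(1-b)/2}}{\sqrt n}.$$
With $m_0=\lceil n^{1/(b+1)}\rceil$ and $\rho=r_n(b)$, this yields $\Phi(r)\lesssim\sqrt{\rho r}+\rho$.

We now use [4, Thm. 3.3]. For a bounded class with $Pu^2\lesssim Pu$, whose local Rademacher averages are bounded by a sub-root function with fixed point $O(\rho)$, it states that with probability at least $1-e^{-t}$,
$$Pu\le2P_nu+C(\rho+t/n)\qquad\text{for all }u\text{ in the class}.$$
The least squares solution has $P_nu\le0$. Integrating over $t$ concludes the proof. ∎

**Proof of Lemma 2.** We first show the following. If $\mathcal F$ contains at least $e^H$ functions, $H\ge2$, with pairwise distances in $[\delta,4\delta]$, then
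$$\mathcal M_n(\mathcal F)\ge c\min(\delta^2,H/n),\tag{7}$$
where $c$ depends only on $B$.

Call these functions $f_j$. Put $f_j'=f_1+\theta(f_j-f_1)\in\mathcal F$, where
$$\theta=\min\Big(1,\ \frac1{4B},\ \frac{\sqrt H}{16\,\delta\sqrt n}\Big).$$
Under $P_j$, let $y$ take the two values $f_1(x)\pm\frac12$, with conditional mean $f_j'(x)$. This law is admissible. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$n\,\mathrm{KL}(P_j\|P_1)\le4n\theta^2\|f_j-f_1\|^2\le H/4.$$
By Fano's inequality, every test errs with average probability at least $1-(H/4+\log2)/H\ge1/4$. The $f_j'$ are $\theta\delta$-separated, so $\mathcal M_n\ge\theta^2\delta^2/16$. This proves (7).

(a) For $\delta\le B$, choose $n\lesssim\delta^{-2(b+1)/b}$ such that $\mathcal M_n<c\delta^2$. By (7), a $\delta$-separated subset of $\mathcal F$ inside a ball of radius $2\delta$ has log-cardinality at most $\max(2,n\delta^2)\lesssim\delta^{-2/b}$. Refine a cover by halving its radius repeatedly, starting from radius $B$. The resulting geometric sum bounds the log-covering number at radius $\delta$ by $C\delta^{-2/b}$.

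(b) By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. A greedy choice among the admissible vectors gives at least $e^{N/8}/2\ge e^{N/16}$ of them at mutual Hamming distance greater than $N/4$. The corresponding functions have pairwise distances in $[\alpha\sqrt p,\,2\alpha\sqrt p]$. Apply (7) with $H=N/16$. ∎
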